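# The average behaviour of the Butkovič–Zimmermann algorithm on generic two-sided linear systems in max-algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Butkovič and Zimmermann for $m\times n$ systems $A\otimes x=B\otimes x$ is known to be exponential in the worst case. We fix any real $A,B$ such that $a_{ij}\ne b_{ij}$ for all $i,j$ and $\max(A,B)$ is generic, and exchange corresponding columns of $A$ and $B$ independently with probability $1/2$. At each moment, the current vector of the algorithm then has the same distribution as an optimal dual solution of a transportation problem with independent geometric demands. We deduce the largest possible average number of iterations for every $m$ and $n$. It is less than $m(m+1)$ if certain idle stops are omitted; including them costs a factor of at most $m+1$. For a generic starting vector we also obtain the exact distribution of the output, and an average running time of $O(mn+m\min(m,n)^2\log n)$. If the matrix is not generic, the average can be exponential.

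*Keywords:* Max-algebra; Two-sided equation; Average-case complexity; Transportation problem

## 1. Introduction

Suppose that $n$ workshops are divided between two plants, each of which makes $m$ products. Workshop $j$ starts at time $x_j$ and needs time $c_{ij}$ for its share of the $i$th product of its plant. Let $J$ be the set of workshops of the first plant. The plants finish corresponding products simultaneously if

$$\max_{j\in J}(c_{ij}+x_j)=\max_{j\notin J}(c_{ij}+x_j)\qquad(i=1,\dots,m).\tag{1}$$

With $\oplus=\max$ and $\otimes=+$, this is a two-sided linear system $A\otimes x=B\otimes x$. Moving a workshop to the other plant exchanges a column of $A$ with the same column of $B$.

Butkovič and Zimmermann [7] solve two-sided systems by starting from an upper bound $u$ and continuously decreasing those variables that are forced to decrease. They claimed a strongly polynomial bound, which Bezem, Nieuwenhuis and Rodríguez-Carbonell [6] refuted by an exponential example. We ask whether the durations alone can make this algorithm slow. If the numbers are fixed, how long does it run on average over the $2^n$ divisions of the workshops, and what does it return?

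Two-sided systems are equivalent to mean payoff games [2]. These games have recently been solved in strongly polynomial time by other methods; see Comin [9], who refines work of OpenAI and of Hajiaghayi and Mittal and obtains the exponent $58.70$ in the number of vertices. Polynomial smoothed bounds, in which the numbers are perturbed, are proved in [5,11]. The closest work to ours is that of Allamigeon, Benchimol and Gaubert [4]. They transfer the sign-invariant analysis of the simplex method [1] to generic max-linear inequalities whose rows and columns are exchanged at random. For $m=n$ their method makes quadratically many pivots on average, each costing $O(n^4)$ operations, which gives $O(n^6)$ in all. We know of no average-case analysis of the algorithm of [7].

We assume that $a_{ij}\neq b_{ij}$ for all $i,j$ and that $C=A\oplus B$ is generic in the sense of [4]. We omit the idle stops described in Remark 3.1. With averages taken over the $2^n$ exchanges of columns, our results are as follows.

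* At each moment, the current vector is distributed as the least optimal dual solution of a transportation problem with independent geometric demands (Theorem 4.1). For generic $u$ this gives the distribution of the maximum solution explicitly (Theorem 4.2).
* The maximum, over all such $A,B$ and all $u$, of the average number of iterations is exactly
$$W(m,n)=\sum_{q=0}^{n-2}\ \sum_{r=0}^{m-1}(r+1)\binom qr2^{-q}\tag{2}$$
(Theorem 5.1). This is less than $m(m+1)$ and at most $(n-1)(n+2)/4$.
* For generic $u$, the algorithm can be run in $O(mn+m\min(m,n)^2\log n)$ operations on average (Theorem 5.2). In the model of [4] with $m=n$, this replaces $O(n^6)$ by $O(n^3\log n)$ (Corollary 5.1).

Theorem 5.3 shows that the genericity of $C$ cannot be dropped, even for systems of the form (1).

Transportation problems were used in [14,3] to compute tropical Cramer solutions, which is the case $n=m+1$. The indexing of bipartite trees by degree vectors is due to Postnikov [13], and was applied to signed systems in [12,8]. Our vectors of demands play a similar role, but the proofs below do not depend on those results.

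## 2. Formulation of the problem

Let $S=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, where $n\ge2$. Throughout, $A$ and $B$ are real $m\times n$ matrices with $a_{ij}\ne b_{ij}$ for all $i,j$. Put

$$c_{ij}=\max(a_{ij},b_{ij}),\qquad s_{ij}=\operatorname{sign}(a_{ij}-b_{ij}),$$
$$c_i(x)=\max_{j\in N}(c_{ij}+x_j),\qquad K_i(x)=\{j\in N\mid c_{ij}+x_j=c_i(x)\}.$$

The columns in $K_i(x)$ are *active* in row $i$ at $x\in\mathbb R^n$.

A *split* is a vector $\sigma\in\{1,-1\}^n$. Its system is obtained from $A\otimes x=B\otimes x$ by exchanging the $j$th columns of $A$ and $B$ whenever $\sigma_j=-1$. The *sign* of column $j$ in row $i$ is $s_{ij}\sigma_j$, and $K_i^+(x)$, $K_i^-(x)$ are the sets of active columns of each sign. The $i$th equation holds exactly when both sets are non-empty. We then call row $i$ *satisfied*, and otherwise *violated*. Only $C=(c_{ij})$ and the signs matter, and (1) is the case in which all $s_{ij}=1$.

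Given $u\in\mathbb R^n$, the problem is to find the maximum solution $x\le u$ or to decide that there is no solution. Adding a constant to all components preserves solutions, so solvability does not depend on $u$. In probabilistic statements, $\sigma$ is uniformly distributed.

The matrix $C$ is *generic* if each of its square submatrices has a unique assignment of maximum weight. Let $\Gamma(x)$ be the bipartite graph on rows and columns with edges $(i,j)$, $j\in K_i(x)$. For $t\ge0$ put

$$X_t=\{x\mid u_j-t\le x_j\le u_j\text{ for all }j\in N\}.$$

If $t>0$ and $x\in X_t$, we call column $j$ *upper* when $x_j=u_j$, and *lower* when $x_j=u_j-t$.

For a path $\pi=(j_0,i_1,j_1,\dots,i_k,j_k)$, $k\ge1$, between two columns of the complete bipartite graph, put

$$\theta(\pi)=u_{j_0}-u_{j_k}-\sum_{l=1}^k(c_{i_lj_l}-c_{i_lj_{l-1}}).$$

The vector $u$ is *generic* if $\theta$ is never zero and takes different values on paths with different ordered pairs of ends. This excludes finitely many hyperplanes. For example, $u_j=2^jL$ is generic if $L>2m(\max c_{ij}-\min c_{ij})$. A time $t>0$ is *regular* if it is not one of the finitely many values of $\theta$.

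**Lemma 2.1.** *Let $C$ and $u$ be generic, $t>0$ and $x\in X_t$. Then $\Gamma(x)$ is a forest. Each component has at most one upper and at most one lower column. At most one component has both, and none has both if $t$ is regular.*

**Proof.** A cycle would split into two assignments of one square submatrix. Both would have weight $\sum c_i(x)-\sum x_j$, summed over its rows and columns, and this is an upper bound for every assignment. So there is no cycle.

If $\pi$ lies in $\Gamma(x)$, then $\theta(\pi)=(u_{j_0}-x_{j_0})-(u_{j_k}-x_{j_k})$. This is $0$ if both ends are upper or both are lower. It is $t$ if $j_0$ is lower and $j_k$ is upper. The remaining statements follow. □

## 3. The algorithm

Call $P\subseteq N$ *closed* at $x$ if, for every $i\in S$,

$$K_i^+(x)\subseteq P\iff K_i^-(x)\subseteq P.$$

There is a least closed set $P(x)$, and it is empty exactly when $x$ is a solution. In this notation the two algorithms of [7] read as follows.

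**Algorithm I** (computes $P(x)$)

1. $P:=\emptyset$.
2. While some row $i$ has exactly one of $K_i^+(x)$, $K_i^-(x)$ contained in $P$, put $P:=P\cup K_i(x)$.

**Algorithm II**

1. $x:=u$.
2. $P:=P(x)$. If $P=\emptyset$, return $x$. If $P=N$, stop and report that there is no solution.
3. Call row $i$ *moving* if $K_i(x)\subseteq P$. Put $\tau:=\min\{c_i(x)-c_{ij}-x_j\mid i\text{ moving},\ j\notin P\}$.
4. Decrease $x_j$ by $\tau$ for all $j\in P$, and go to 2.

An *iteration* is an execution of step 4, and $I^\sigma$ denotes the number of iterations. We let the variables in $P$ decrease at unit speed, so that an iteration takes time $\tau$, and write $x^\sigma(t)\in X_t$ for the vector at time $t$. After the algorithm stops, the motion is continued with the last set $P$, which is $\emptyset$ or $N$.

**Remark 3.1.** The step length $\min(t_1,t_2,t_3)$ of [7] equals $\tau$ unless it is cut short by $t_2$ in a violated row. This happens when the smaller side of a violated equation ceases to decrease. Such an *idle stop* does not change $P$ (see the proof of Lemma 4.1), and each row causes at most one during an iteration of Algorithm II. Hence the formulation in [7] follows the same path and makes at most $(m+1)I^\sigma$ iterations.

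## 4. Theoretical background of Algorithm II

We first describe $x^\sigma(t)$ without reference to earlier times. Put

$$M_t^\sigma(u)=\{x\le u\mid \text{each row }i\text{ is satisfied at }x\text{ or has }c_i(x)\le c_i(u)-t\}.$$

A *breakpoint* is a time $t>0$ near which the map $t\mapsto\big(x^\sigma(t),c_1(x^\sigma(t)),\dots,c_m(x^\sigma(t))\big)$ is not affine. The following lemma needs no genericity.

**Lemma 4.1.**

(a) *A satisfied row stays satisfied. A row violated at time $t$ has $c_i(x^\sigma(t))=c_i(u)-t$.*

(b) *$x^\sigma(t)$ is the maximum element of $M^\sigma_t(u)$. As a function of $u$, it is nonexpansive in the maximum norm.*

(c) *Algorithm II terminates, and the ends of its iterations are exactly the breakpoints.*

**Proof.** Inside an iteration, a moving row keeps its active columns, and its value $c_i$ decreases at unit speed. Since $P$ is closed, any other row has active columns of both signs outside $P$. It keeps exactly its active columns outside $P$, and its value is constant. At the end of the iteration the active sets can only grow. This proves (a).

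It also shows that $P$ stays closed inside the iteration. Algorithm I uses only moving rows, so $P$ remains the least closed set there.

By (a), $x^\sigma(t)\in M_t^\sigma(u)$ at every time $t$ that is reached. Let $z\in M_t^\sigma(u)$, and let $t'\le t$ be the largest time with $z\le x^\sigma(t')$. Suppose that $t'<t$, and put $x=x^\sigma(t')$ and $Q=\{j\mid z_j<x_j\}$. If exactly one of $K_i^\pm(x)$ were contained in $Q$, then $K_i(z)=K_i(x)\setminus Q$ would have only one sign, while

$$c_i(z)=c_i(x)\ge c_i(u)-t'>c_i(u)-t.$$

This is impossible, so $Q$ is closed and $P(x)\subseteq Q$. But then $z\le x^\sigma(t'+\varepsilon)$ for small $\varepsilon>0$, a contradiction. Thus $x^\sigma(t)$ is the maximum element. The set $M_t^\sigma(u)$ grows with $u$, and adding a constant to all $u_j$ translates it by that constant. This gives nonexpansiveness.

There is no breakpoint inside an iteration or after the stop. At the end of an iteration, a non-negative quantity $c_i(x)-c_{ij}-x_j$ reaches zero with slope $-1$, so there is a breakpoint. Finally, $\{(t,x)\mid t\ge 0,\ x\in M_t^\sigma(u)\}$ is a finite union of polyhedra. Hence each function $\max\{x_j\mid x\in M_t^\sigma(u)\}$ has finitely many affine pieces, and there are finitely many breakpoints. □

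Every solution $x\le u$ lies in all the sets $M_t^\sigma(u)$, so (b) includes the correctness of the algorithm, which was proved in [7].

We now define a second path, in which signs play no part. For a vector $d=(d_1,\dots,d_m)$ of positive integers, put $|d|=\sum d_i$ and

$$f_d(x)=\sum_{i\in S}d_ic_i(x)-\sum_{j\in N}x_j.$$

Minimising $f_d$ over $x\le u$ is the dual of the transportation problem in which row $i$ demands $d_i$ units, each column can supply one unit, and the unit profits are $c_{ij}+u_j$. Minimising over $X_t$ corresponds to allowing extra supply at a penalty of $t$ per unit.

The next lemma uses the lattice argument of Topkis [15].

**Lemma 4.2.** *The function $f_d$ has a least minimiser $y^d(t)$ on $X_t$. It depends continuously on $u$ and $t$.*

**Proof.** Write $\wedge,\vee$ for componentwise minimum and maximum. Then

$$f_d(x\wedge z)+f_d(x\vee z)\le f_d(x)+f_d(z).$$

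So the compact set of minimisers on a box is closed under $\wedge$ and has a least element. Let $y,y'$ be the least minimisers on two boxes, where each bound of the first is at most the corresponding bound of the second. The inequality shows that $y\wedge y'$ is a minimiser on the first box, so $y\le y'$. Also, adding a constant to all bounds adds it to the least minimiser. Hence the least minimiser is a nonexpansive function of the bounds. □

From now on $d_1,\dots,d_m$ are independent, with $\Pr(d_i=k)=2^{-k}$ for $k\ge1$.

Let $t>0$. Call $x\in X_t$ *rooted* if $\Gamma(x)$ is a forest in which each component has exactly one column that is upper or lower. We take this column as the root, and call the component upper or lower accordingly. The *forest* $F$ of $x$ is $\Gamma(x)$ together with these roots and their labels. Given $F$, the vector $x$ and the values $c_i(x)$ are affine functions of $t$, with slope $-1$ on lower components and $0$ on upper ones.

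A row is a *top row* if its parent is a lower root, and an *inner row* otherwise. Let $e_i=|K_i(x)|-1$ be the number of children of row $i$. Then $F$ has $n-|e|$ roots. Define $\Omega(F)$ as the set of positive integer vectors $d$ such that

* $d_i=e_i$ for every inner row;
* $d_i\ge e_i$ for every top row;
* every lower root has a child $i$ with $d_i>e_i$.

**Lemma 4.3.** *If $x\in X_t$ is rooted with forest $F$, and $d\in\Omega(F)$, then $y^d(t)=x$.*

**Proof.** Give the edge from row $i$ to each child weight $1$, and the edge to its parent weight $d_i-e_i\ge0$. The weights at row $i$ sum to $d_i$. Their sum $\lambda_j$ at column $j$ is $1$ for a non-root, $0$ for an upper root, and at least $1$ for a lower root.

Let $z\in X_t$ and $\delta=z-x$. On every edge $(i,j)$ we have $c_i(z)-c_i(x)\ge\delta_j$. Also $\delta_j\le0$ at upper roots and $\delta_j\ge0$ at lower roots. Therefore

$$f_d(z)-f_d(x)\ge\sum_j(\lambda_j-1)\delta_j\ge0.$$

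Suppose that $f_d(z)=f_d(x)$. Then $\delta_j=0$ at upper roots. Moreover, if row $i$ has parent $p$ and a child $j$, then $\delta_j=c_i(z)-c_i(x)\ge\delta_p$. Induction from the roots gives $\delta\ge0$. □

**Theorem 4.1.** *Let $C$ be generic. For every $u\in\mathbb R^n$ and $t\ge0$, the vectors $x^\sigma(t)$ and $y^d(t)$ have the same distribution.*

*If $u$ is generic and $t$ is regular, both vectors are always rooted. For each forest $F$ that occurs, $y^d(t)$ then has forest $F$ if and only if $d\in\Omega(F)$.*

**Proof.** By continuity we may assume that $u$ is generic and $t$ is regular. Let $x=x^\sigma(t)$. We use two observations.

(i) *A violated row $i$ is adjacent to a lower column.* For $j\in K_i(u)$, Lemma 4.1(a) gives
$$c_i(u)-t=c_i(x)\ge c_{ij}+x_j\ge c_{ij}+u_j-t=c_i(u)-t.$$
So $j$ is active and lower.

(ii) *There is no non-empty set $Q$ of non-upper columns such that every row adjacent to $Q$ has active columns of both signs in $Q$.* Otherwise a small equal increase of the $x_j$, $j\in Q$, would stay in $M_t^\sigma(u)$, contrary to Lemma 4.1(b).

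By (ii), a component without an upper column contains a violated row. By (i) and Lemma 2.1, it follows that $x$ is rooted. It also follows that every lower root has a violated child, and that all inner rows are satisfied. Furthermore, all children of a row $i$ have the same sign in that row. Otherwise the set of all columns below $i$ would contradict (ii).

Now fix a value $x$ taken by $x^\sigma(t)$, with forest $F$. For a non-root column $j$ with parent $i$ and grandparent $p$, put $\eta_j=s_{ij}\sigma_js_{ip}\sigma_p$. Exposing $\sigma$ from the roots downwards shows that the $\eta_j$ are independent uniform signs.

Let $E_i$ be the event that the $\eta_j$ of all children of $i$ are equal. Let $E_i'\subseteq E_i$ be the event that $e_i\ge1$ and they all equal $-1$. Different rows involve disjoint sets of the $\eta_j$, and

$$\Pr(E_i)=\min(1,2^{1-e_i})=\Pr(d_i\ge e_i),\qquad\Pr(E_i')=\Pr(d_i=e_i).$$

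We have shown that $x^\sigma(t)=x$ implies $E_i'$ for every inner row, $E_i$ for every top row, and $E_i\setminus E_i'$ for some child of every lower root. These conditions match the definition of $\Omega(F)$. With Lemma 4.3 we obtain

$$\Pr(x^\sigma(t)=x)\le\Pr(d\in\Omega(F))\le\Pr(y^d(t)=x).$$

The left-hand sides sum to $1$ over all $x$, so equality holds throughout. The last assertion follows because every $d$ has positive probability. □

The theorem concerns each time separately. We do not claim that the two paths have the same distribution as processes.

**Theorem 4.2.** *Let $C$ and $u$ be generic. The $2^n$ splits have exactly $\binom{n-1}m$ different maximum solutions, one for each positive integer vector $d$ with $|d|\le n-1$. The solution belonging to $d$ is the least minimiser of $f_d$ on $\{x\le u\}$. It is the maximum solution for exactly $2^{n-|d|}$ splits, and exactly $|d|$ of its components are below their upper bounds.*

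**Proof.** Take $t$ regular and sufficiently large, and let $F$ be the forest of $x^\sigma(t)$. If the split is solvable, $x^\sigma(t)$ is its maximum solution and there is no lower column. Then $\Omega(F)=\{e\}$, and $|e|\le n-1$ is the number of non-upper columns.

If the split is not solvable, all $n-|e|$ roots are lower, so $|d|\ge n$ on $\Omega(F)$.

By Theorem 4.1 the sets $\Omega(F)$ partition the positive integer vectors. The statements follow, since $d$ has probability $2^{-|d|}$ and $t$ can be arbitrarily large. □

**Remark 4.1.** Thus, for $m\le r\le n-1$, the probability that the system is solvable and exactly $r$ workshops must start early is $\binom{r-1}{m-1}2^{-r}$, whatever the generic data. The total is $2^{1-n}\sum_{k\ge m}\binom{n-1}k$. This is Wendel's formula [16], and it can also be read off from the oriented matroid of a signed matrix (see [8]).

## 5. Computational complexity of the algorithm

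In the next two lemmas, $C$ and $u$ are generic. Let $z(t)$ denote either $x^\sigma(t)$ or $y^d(t)$. We say that $z$ has a *contact* at $t>0$ if a component $T$ of $\Gamma(z(t))$ contains both a lower column $j_0$ and an upper column $j_k$. We then write $j_0,i_1,j_1,\dots,i_k,j_k$ for the path joining them. Contacts occur only at the finitely many non-regular times.

**Lemma 5.1.**

(a) *If there is no contact at $t$, then $z(t)$ is rooted and its forest is constant near $t$.*

(b) *Just before a contact, the forest is $\Gamma(z(t))$ with one edge $(i_l,j_l)$ removed, and it has the same upper and lower columns as $z(t)$.*

(c) *The contacts of $x^\sigma$ are the ends of the iterations.*

**Proof.** Let $t'\neq t$ be close to $t$. Then $t'$ is regular, so $z(t')$ is rooted. By continuity its edges, upper columns and lower columns are among those of $z(t)$. Every component at time $t'$ needs a root, so a component without a contact can lose neither an edge nor a label. This proves (a).

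At a contact, $T$ either stays connected at time $t'$ and has one root, or loses one edge of the path and has both roots. Let $t'<t$. On lower components $z_j(t')=z_j(t)+t-t'$, and on upper components $z_j(t')=z_j(t)$. If $T$ were connected, $j_k$ would therefore violate its upper bound or $j_0$ its lower bound. If the missing edge were $(i_l,j_{l-1})$, the term of $j_{l-1}$ in row $i_l$ would exceed that of the active column $j_l$. This proves (b).

By (a), every breakpoint is a contact. By (b), at a contact the non-negative quantity $c_{i_l}(z)-c_{i_lj_l}-z_{j_l}$ falls to zero, so every contact is a breakpoint. Now (c) follows from Lemma 4.1(c). □

Whether there is a contact at $t$ depends only on $t$ and $z(t)$. Applying Theorem 4.1 at each non-regular time gives

$$\mathbb E\,I^\sigma=\mathbb E\,(\text{number of contacts of }y^d).\tag{3}$$

The contacts of $y^d$ are easy to count, because this path behaves like the Hungarian method. Call row $i$ *full* if $e_i=d_i$.

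**Lemma 5.2.** *Consider a contact of $y^d$ with new edge $(i,j_l)$, where $i=i_l$.*

(a) *(Transfer.) If $i$ is full, the edge $(i,j_{l-1})$ disappears after the contact. Row $i$ and its descendants pass to the upper component, and $e$ is unchanged.*

(b) *(Acquisition.) If $i$ is not full, $T$ stays connected, $e_i$ increases by one, and the other entries of $e$ are unchanged. The root of $T$ becomes $j_k$ if all rows adjacent to $j_0$ are now full, and $j_0$ otherwise.*

**Proof.** Let $F$ be the forest before the contact, so that $d\in\Omega(F)$. Let $F'$ be the forest described in the statement. We check that $d\in\Omega(F')$.

In (a), only the full row $i$ can cease to be a top row, so $j_0$ keeps a child that is not full. In (b), we still have $e\le d$, and all rows of $T$ not adjacent to $j_0$ are full. The choice of the root then gives $d\in\Omega(F')$.

For small $\varepsilon>0$, decrease $y^d(t)$ by $\varepsilon$ on the lower components of $F'$. The result is a rooted point of $X_{t+\varepsilon}$ with forest $F'$. By Lemma 4.3 it is $y^d(t+\varepsilon)$. □

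**Theorem 5.1.** *Let $C$ be generic and let $u\in\mathbb R^n$ be arbitrary. Then $\mathbb E\,I^\sigma\le W(m,n)$, where $W$ is given by (2). Equality holds, for any signs $s_{ij}$, if $c_{ij}=-ij$ and $u$ is generic with $u_1>\dots>u_n$.*

Since $\sum_{q\ge0}\binom qr2^{-q}=2$, the number $W(m,n)$ increases to $m(m+1)$ as $n\to\infty$. Extending the inner sum in (2) to all $r$ gives $W(m,n)\le(n-1)(n+2)/4$.

**Proof.** *Upper bound for generic $u$.* Each row has exactly one active column at $u$. So for small $t>0$ the forest of $y^d(t)$ has $e=0$, no row is full, and the lower roots are the columns active at $u$. This forest does not depend on $d$.

Regard $d_i$ as the number of tosses of a fair coin, belonging to row $i$, up to and including its first head. Reveal one toss of this coin at each acquisition by row $i$. The row becomes full exactly when the toss is a head.

The current forest determines the time and the edge of the next contact. By Lemma 5.2, the effect of that contact depends only on which rows are full before and after it. Hence the coin to be tossed next is determined by the earlier outcomes. The outcomes, in the order revealed, are therefore independent and fair. Extend them to an infinite sequence of fair tosses, and let $h_q$ be the number of heads among the first $q$.

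*Stage $q$* consists of the contacts after the $q$th acquisition, up to and including the next acquisition if there is one. Before each of these contacts, $|e|=q$ and exactly $h_q$ rows are full. A contact needs two roots, so $q\le n-2$. It needs a lower root, and thus a row that is not full, so $h_q\le m-1$.

A transferred row is full and stays in an upper component until the next acquisition. So stage $q$ has at most $h_q+1$ contacts. By (3),

$$\mathbb E\,I^\sigma\le\sum_{q=0}^{n-2}\sum_{r=0}^{m-1}(r+1)\Pr(h_q=r)=W(m,n).\tag{4}$$

*Upper bound for arbitrary $u$.* Approximate $u$ by generic vectors. By Lemma 4.1(b) the paths converge uniformly, and so do the values $c_i$ along them. A limit of affine functions is affine. Hence each neighbourhood of a breakpoint for $u$ contains a breakpoint for every sufficiently close approximation. For such an approximation, no split has fewer iterations than it has for $u$, so (4) holds for $u$.

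*Equality.* The matrix $c_{ij}=-ij$ is generic by the rearrangement inequality. For decreasing $u$ and any $x\le u$, it has two properties.

(α) If $i<i'$, $j\in K_i(x)$ and $j'\in K_{i'}(x)$, then $j\ge j'$. Indeed, adding the two inequalities that express activity gives $(i'-i)(j-j')\ge0$.

(β) If $x_j=u_j$, then no column greater than $j$ is active in any row. This holds because $c_{ij}+u_j$ strictly decreases with $j$.

By (β), column $1$ is initially the only lower root, and Lemma 5.2 creates no others. Also by (β), at most one upper column is not isolated. So at each contact $T$ contains all rows. Consequently, each stage that has a lower root begins with all rows in the lower component.

Let $(i,j)$ be the new edge of a contact. We claim that, just before the contact, all columns of the lower component are smaller than $j$. Otherwise the path from column $1$ to a column greater than $j$ would contain a row with active columns $p<j<p'$. By (α), $j$ would be active in no other row. As $j$ is outside the lower component, it would be isolated and hence upper. This contradicts (β), because $p'$ is active.

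By the claim and (α), $i$ is the least row of the lower component. Property (α) also shows, by induction along the path, that on any path starting at column $1$ the columns increase and the rows decrease. So no row is a descendant of $i$, and a transfer removes only row $i$ from the lower component.

The contacts of a stage therefore occur in rows $1,2,\dots$ in turn, up to the first row that is not full. By induction on $q$, the full rows in stage $q$ are $1,\dots,h_q$.

As long as $q\le n-2$ and $h_q\le m-1$, there are both a lower and an upper root. A further contact must then occur, since otherwise some $c_i(y^d(t))$ would tend to $-\infty$ while an upper column stays fixed. So each such stage has exactly $h_q+1$ contacts, and (4) is an equality. □

A direct implementation uses $O(mn)$ operations per iteration. We can do better, because on average few columns enter or leave $P$. We count arithmetic operations, comparisons and operations on indices.

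**Theorem 5.2.** *Let $C$ and $u$ be generic, and put $\mu=\min(m,n)$. Algorithm II can be implemented with $O(mn+m\mu^2\log n)$ operations on average.*

**Proof.** Store $x$, the values $c_i(x)$ and the edges of $\Gamma(x)$. For each row $i$, keep a heap of the columns outside $P$ with keys $c_{ij}+x_j$. A key does not change while its column is outside $P$. Initialisation costs $O(mn)$.

In each iteration, $\tau$ and the unique new edge are read from the heaps of the moving rows. Updating the stored data and running Algorithm I with counters take time linear in the number of edges. So a contact costs $O(m+|e|)$, where $e$ refers to the forest before it. In addition, each column entering or leaving $P$ costs $O(m\log n)$.

Put $\nu=\min(|d|,n)$, so that $\mathbb E\nu^2=O(\mu^2)$ and $\mathbb E\nu^3=O(\mu^3)$. By Theorem 5.1 the average number of contacts is $O(\mu^2)$. By Theorem 4.1, the average sum of $|e|$ over all contacts may be computed for $y^d$. There stage $q$ has at most $q+1$ contacts, and none if $q\ge\nu$. So this average is $O(\mu^3)$.

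It remains to show that columns enter $P$ only $O(\mu^2)$ times on average. The number of departures exceeds the number of entries by at most $|P(u)|\le\mu$.

Fix a time $t$ and a point $x$ at which a contact occurs. Let $F_l$ be the forest of Lemma 5.1(b) with the edge $(i_l,j_l)$ missing. Call $l$ *admissible* if $l=1$ or $i_l$ has degree at least $3$ in $T$. Only admissible $l$ can occur, because for $l\ge2$ the row $i_l$ is inner in $F_l$ and needs a child. Delete from $T$ the rows $i_l$ with $l$ admissible. For each admissible $l$, let $T_l$ be the set of columns in the piece containing $j_l$. These sets are disjoint.

Suppose that $x^\sigma$ reaches $x$ with forest $F_l$. Before the contact, $P$ is the set of columns in the lower components of $F_l$. We claim that $P\cup T_l$ is closed at $x$. Let $l'$ be the next admissible index after $l$, if there is one. Every row other than $i_{l'}$ either has all its active columns in $P\cup T_l$, or has none there and is satisfied. In $F_l$, the inner row $i_{l'}$ has parent $j_{l'}$ and a child other than $j_{l'-1}$. These two columns lie outside $P\cup T_l$, and they have opposite signs by the proof of Theorem 4.1. This proves the claim, so at most $|T_l|$ columns enter $P$.

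Let $F^*$ be $\Gamma(x)$ with $T$ rooted at the lower column $j_0$. Adding $1$ to $d_{i_l}$ maps $\Omega(F_l)$ injectively into $\Omega(F^*)$ and halves probabilities. So the pair $(t,x)$ contributes at most

$$\sum_{l\text{ admissible}}|T_l|\Pr(d\in\Omega(F_l))\le2\,n_T\Pr(d\in\Omega(F^*))$$

to the average number of entries, where $n_T$ is the number of columns of $T$.

If $d\in\Omega(F^*)$, then $n_T\le\nu$. Moreover, by Lemma 4.3, $y^d$ has forest $F^*$ just after $t$, so it makes an acquisition at $(t,x)$. Each $y^d$ makes at most $\nu$ acquisitions. Summing over $(t,x)$ bounds the average number of entries by $2\,\mathbb E\nu^2=O(\mu^2)$. □

**Corollary 5.1.** *Let $C$ be generic. In the system of inequalities $A\otimes x\le B\otimes x$, exchange corresponding rows and corresponding columns of $A$ and $B$ independently with probability $1/2$. Then a solution can be found, or shown not to exist, in $O(mn+m^3\log(m+n))$ operations on average.*

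**Proof.** Choose $L>2m\max|c_{ij}|$. Add variables $z_1,\dots,z_m$, where the column of $z_i$ has entry $0$ in row $i$. Let the other new entries be the distinct numbers $-L,-2L,-4L,\dots$, and put $s_{ij}=1$ for all new entries.

Every cycle through a new column has a non-zero alternating sum of entries, so the enlarged matrix is generic. Give the column of $z_i$ the split sign $-1$ if row $i$ was exchanged, and $+1$ otherwise. Together with the column exchanges, this is a uniform split of the enlarged system of equations.

If $x$ solves the inequalities, then $z_i=c_i(x)$ extends it to a solution of the equations. Conversely, let $(x,z)$ solve the equations, and let $z_k$ be the largest new variable. Row $k$ has at least two active columns, so $z_k\le c_k(x)$. By the choice of $L$, no $z_i$ is then active outside row $i$. Hence each row $i$ has an active original column whose sign is opposite to that of $z_i$, which is the $i$th inequality.

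Now apply Theorem 5.2 with the generic $u$ given in Section 2. □

By conditioning, the corollary covers every distribution admitted in [4]. Solutions there may have some, but not all, components equal to $-\infty$. This makes no difference, since the matrices are finite and such components can be replaced by sufficiently negative real numbers.

Finally we show that the genericity of $C$ is needed. The proof uses repeated folding by maxima and minima, as in [10], and repeats columns so that the construction survives the exchanges.

**Theorem 5.3.** *For every $k\ge1$ there are an integer matrix $C$ with $m=12k+4$ and $n=8k+8$, and an integer vector $u$, such that the systems (1) satisfy*
$$\mathbb E\,I^\sigma\ge(2^k-1)(7/8)^{2k+2}.$$

The right-hand side grows like $(49/32)^k$.

**Proof.** Consider the constraint $v_0\le w_0-2^k$ and, for $0\le r<k$, the constraints

$$v_{r+1}\le\max(v_r,w_r)-2^{k-r-1},\qquad w_{r+1}\le v_r,\qquad w_{r+1}\le w_r.$$

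For $0\le t\le2^{k+1}$, define $v_0(t)=2^k-t$, $w_0(t)=0$ and

$$v_{r+1}(t)=\max(v_r(t),w_r(t))-2^{k-r-1},\qquad w_{r+1}(t)=\min(v_r(t),w_r(t)).$$

Give each of the $2k+2$ unknowns four columns. Let $z(t)$ assign to each column the value of its unknown, and put $u=z(0)$. Then $z(t)\in X_t$.

Each constraint has the form $v+\gamma\le\max(\cdots)$. Represent it by four rows, one for each column of $v$. Such a row has entry $\gamma$ in that column, $0$ in all columns of the unknowns on the right, and $-L$ elsewhere. Choose the integer $L$ so large that the entries $-L$ are never active on $X_{2^{k+1}}$.

With probability $(7/8)^{2k+2}$, every unknown has columns of both signs. Fix such a split. At $z(t)$, the rows of the first constraint have value $c_i(u)-t$, and all other rows are satisfied. Hence $z(t)\le x^\sigma(t)$ by Lemma 4.1(b).

Conversely, a satisfied row has at least two active columns, so it implies its constraint for its column of $v$. The rows outside the first constraint are satisfied at $u$, and hence at $x^\sigma(t)$. A row of the first constraint bounds its column of $v_0$ by $-2^k$ if it is satisfied, and by $2^k-t$ otherwise. Induction on $r$ gives $x^\sigma(t)\le z(t)$.

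So $x^\sigma(t)=z(t)$. The differences $\delta_r=v_r-w_r$ satisfy $\delta_{r+1}=|\delta_r|-2^{k-r-1}$. By induction they have slopes $\pm1$ and satisfy $|\delta_r|\le2^{k-r}$. Each affine piece of $\delta_k$ therefore has length at most $2$, and there are at least $2^k-1$ breakpoints. □

## 6. Conclusions

When $a_{ij}\ne b_{ij}$ and $A\oplus B$ is generic, the strongly polynomial behaviour claimed in [7] does hold on average over the exchanges of columns. The reason is that the algorithm has, at each moment, the distribution of a dual solution of a transportation problem. This gives the exact worst value $W(m,n)<m(m+1)$ of the average number of iterations. With the idle stops of the original formulation included, the average is less than $m(m+1)^2$; we do not claim that this second bound is sharp.

For $n\ge2m$ at least half of the splits are solvable, so conditioning on solvability at most doubles our bounds. We leave open the conditional average when $n$ is well below $2m$, and the average when columns are exchanged with a probability other than $1/2$.
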